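\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\title{On the Convergence of Initial-Visit Monte Carlo Exploring Starts\\ in Zero-Sum Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES), or optimistic policy iteration, can be applied to a two-player zero-sum game by letting both players act greedily on one table of joint action values. Its exact counterpart, naive policy iteration, is known to cycle. In this paper, we prove that the simulation-based method nevertheless converges to the minimax action values with probability 1 in every finite zero-sum stochastic game that is discounted or has only proper policies. The result is for the initial-visit version with sample averages: starts are drawn independently from a fixed positive distribution, and only the starting entry and the strategies at its state are updated. Moves may be simultaneous, and the game may be deterministic and contain cycles. No lookahead, exploration within episodes, or added noise is used. The error after $t$ episodes is almost surely $O(t^{-1/2}\log t)$, and convergence also holds for TD($\lambda$) returns. An example shows that updating all entries at once can fail, and that the associated differential inclusion can have a false equilibrium.
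\end{abstract}

\section{Introduction}

Self-play has been a standard way to learn games from simulation since TD-Gammon \cite{tesauro}. One of its simplest forms comes from the Monte Carlo Exploring Starts (MCES) method of Sutton and Barto \cite[Chapter 5]{sutton}. An episode is started from a random position and move, both sides then play greedily according to the current estimates, and the outcome is averaged into those estimates. It is natural to ask whether this procedure finds the minimax solution.

For a single player, much is now known. Tsitsiklis \cite{tsitsiklis} proved convergence for discounted problems when all entries are updated at the same rate. Chen \cite{chen18} and Liu \cite{liu} treated stochastic shortest path problems. Liu also proved convergence when starts are drawn independently from a nonuniform distribution, only the starting entry is updated, and the estimates are sample averages. Further results assume a feed-forward structure \cite{wang,lubars}, a discount factor below $1/2$ \cite{delattre}, or equal update rates within each state \cite{ov1}. Other sampling and stepsize rules can lead to failure \cite{ov2,chen26}.

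The arguments that cover general transition structures and discount factors use the concavity of the Bellman operator or monotone policy improvement. A game has neither property. Improving and evaluating both players' policies together, as proposed by Pollatschek and Avi-Itzhak \cite{pai}, can cycle \cite{vanderwal,condon}. The damped variant of Filar and Tolwinski \cite{filar} was recently shown to fail as well \cite{badger}. Convergent methods change the procedure. They solve a best-response problem at each step \cite{hoffman}, store additional value functions \cite{bertsekas21}, use deep lookahead \cite{winnicki}, fall back on value iteration \cite{badger}, or use one-step targets in place of returns \cite{littman}. The closest result for Monte Carlo returns and ordinary greedy policies is that of Lubars et al.\ \cite{lubars}, which requires an acyclic transient structure. We are not aware of such a result for general games.

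In this paper, we show that the sampling and averaging scheme studied by Liu \cite{liu}, applied to action values, converges in self-play without any of these changes. Consider a finite zero-sum stochastic game that is discounted or has only proper policies. Suppose that starts are independent draws from a fixed positive distribution, and that each episode updates only its starting entry and the strategies at the starting state. Then the estimates converge to the minimax action values with probability 1, and the greedy strategies are asymptotically optimal against every opponent (Theorem \ref{thm:main}). This holds for TD($\lambda$) returns with any $\lambda\in[0,1]$. For sample averages of Monte Carlo returns, the error is almost surely $O(t^{-1/2}\log t)$ (Theorem \ref{thm:rate}).

Random starts have a second role here, besides exploration. The two players can keep switching against each other in a way that cancels all progress. This creates false equilibria of the limiting differential inclusion, so the usual argument by global attraction \cite{benaim} is not available. We observe that such a cancellation is impossible while only one state is being updated. A finite run of starts at a suitable state therefore moves the estimates away from the switching set. An induction on the dimension of the set of nearby greedy policies then shows that they have a good chance of staying away.

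Several ideas come from earlier work. Tracking the Bellman residual is the method of \cite{tsitsiklis}, and the decay of this residual along the Newton flow also underlies Zap Q-learning \cite{devraj}. Oliviers and Vinnicombe \cite{ov1} used a favourable finite sequence of starts, followed by a lock-in estimate, to obtain policy improvement for one player. Lemma \ref{lem:scales} is a uniform version, for matrix games, of the semismoothness theorem of Bolte, Daniilidis and Lewis \cite{bolte}. The use of a few exceptional scales together with a reduction of dimension follows the pattern of quantitative stratification \cite{cheeger}.

Section \ref{sec:pre} describes the game and the algorithm. Section \ref{sec:switch} contains the main estimate, which is used in Section \ref{sec:main} to prove convergence. Section \ref{sec:rate} gives the rate, Section \ref{sec:ex} an example, and Section \ref{sec:con} some open questions. Two auxiliary results are proved in the Appendix.

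\section{Problem formulation and preliminaries}\label{sec:pre}

\subsection{Zero-sum stochastic game}

Let $S=\{1,\dots,n\}$ be the set of nonterminal states. At state $i$, a minimizer and a maximizer simultaneously choose actions $a$ and $b$ from finite sets that may depend on $i$. Let $Z_i$ be the set of resulting triples $z=(i,a,b)$, and let $Z=\bigcup_i Z_i$. The minimizer pays $g(z)$ to the maximizer. The game then moves to $j\in S$ with probability $P(z,j)$, and terminates with the remaining probability. Costs are discounted by a factor $\alpha\in(0,1]$. Turn-based games and Markov decision problems are special cases.

\begin{assum}\label{as:proper}
Either $\alpha<1$, or every pair of pure stationary strategies is proper, i.e., leads to termination with probability 1 from every state.
\end{assum}

For $Q\in\Real^Z$, the \emph{block} $Q[i]$ is the restriction of $Q$ to $Z_i$, viewed as a matrix. Let $\Pi$ be the compact convex set of all $\mu\in\Real^Z$ whose blocks are probability distributions. We call its elements \emph{policies}. A policy $\mu$ is \emph{greedy} for $Q$ if $\mu[i]=\sigma_i\rho_i^{T}$ for every $i$, where the mixed strategies $\sigma_i$ of the minimizer and $\rho_i$ of the maximizer form a saddle point of the matrix game $Q[i]$. Policies that are not of product form appear only in the analysis.

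We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $e_z$, $e_i$ for coordinate vectors.

\subsection{Dynamic programming operators}

Define maps $v$ and $M_\mu$ from $\Real^Z$ to $\Real^n$ by
\[
v(Q)(i)=\val Q[i],\qquad (M_\mu Q)(i)=\ip{\mu[i]}{Q[i]},
\]
where $\val$ is the value of a matrix game. Both maps are 1-Lipschitz for $|\cdot|$. Regarding $P$ as a $Z\times S$ matrix, let
\[
TQ=g+\alpha Pv(Q),\qquad P_\mu=\alpha PM_\mu .
\]
Here $T$ is Shapley's operator \cite{shapley} on action values. If $\mu$ is greedy for $Q$, then $v(Q)=M_\mu Q$ and $TQ=g+P_\mu Q$.

\subsection{Optimistic policy iteration in self-play}

Fix $\lambda\in[0,1]$ and a distribution $p$ on $Z$ with $p(z)>0$ for all $z$. Start from any $Q_0\in\Real^Z$ and any greedy policy $\mu_0$. Let $\F_t$ be the history up to and including the choice of $\mu_t$. Iteration $t$ has three steps.
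\begin{enumerate}
\item Draw $z_t$ from $p$, independently of $\F_t$. Simulate an episode $z^0=z_t,z^1,z^2,\dots$ of length $\ell\le\infty$, in which all later actions are drawn from $\mu_t$.
\item With $Q_t(z^\ell)=0$ at termination, set
\begin{equation}\label{eq:alg}
Y_t=\sum_{k<\ell}(\alpha\lambda)^k\big[g(z^k)+\alpha Q_t(z^{k+1})-Q_t(z^k)\big],\qquad
Q_{t+1}=Q_t+\gamma_t(z_t)Y_te_{z_t}.
\end{equation}
\item At the state $i$ of $z_t$, obtain $\mu_{t+1}[i]$ from any saddle point of $Q_{t+1}[i]$. Keep $\mu_{t+1}[j]=\mu_t[j]$ for $j\ne i$.
\end{enumerate}
Thus $\mu_t$ is always greedy for $Q_t$. The choice in step 3 may be random and may depend on the past. Recomputing the whole policy, with a fixed measurable rule that selects a saddle point of each matrix, is a special case. For $\lambda=1$, the quantity $Y_t+Q_t(z_t)$ is the total discounted cost of the episode, and the algorithm is initial-visit MCES.

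Let $N_t(z)$ be the number of $s<t$ with $z_s=z$. We use the two types of stepsize considered in \cite[Section 5]{liu}.

\begin{assum}\label{as:step}
One of the following holds.
\begin{enumerate}
\item[(a)] $\gamma_t(z)=1/(N_t(z)+n_0)$ for an integer $n_0\ge1$. In this case we put $\hat\gamma_t=1/(t+1)$.
\item[(b)] $\gamma_t(z)=\hat\gamma_t/p(z)\in(0,1]$, where $\hat\gamma_t$ is deterministic, $\sum_t\hat\gamma_t=\infty$, $\sum_t\hat\gamma_t^2<\infty$, and $\hat\gamma_{t+1}/\hat\gamma_t\to1$.
\end{enumerate}
\end{assum}

Choice (a) gives sample averages, with $Q_0$ counted as $n_0-1$ samples. In both cases, for every fixed $L$ there are $\F_t$-measurable variables $\Delta_t\to0$ almost surely such that
\begin{equation}\label{eq:reg}
\big|p(z)\gamma_{t+k}(z)/\hat\gamma_t-1\big|\le\Delta_t,\qquad z\in Z,\quad 0\le k\le L .
\end{equation}
For (a), this follows from $N_t(z)/t\to p(z)$ and $0\le N_{t+k}(z)-N_t(z)\le L$.

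\subsection{Preliminaries}

The first lemma is immediate if $\alpha<1$. If $\alpha=1$, it is the cited result applied to a single controller who chooses both actions.

\begin{lem}[{\cite[Proposition 2.2]{bt}}]\label{lem:weights}
Under Assumption \ref{as:proper}, there are $\beta\in[0,1)$ and a positive vector $\theta\in\Real^n$ such that $\alpha\sum_jP(z,j)\theta(j)\le\beta\theta(i)$ for all $i\in S$ and $z\in Z_i$.
\end{lem}

Assumption \ref{as:proper} is in force from now on. Let $\norm{Q}=\max_i\max_{z\in Z_i}|Q(z)|/\theta(i)$. By Lemma \ref{lem:weights}, $T$ and all $P_\mu$ are $\beta$-contractions for this norm. Hence $T$ has a unique fixed point $Q^*$, and
\begin{equation}\label{eq:resbound}
(1-\beta)\norm{Q-Q^*}\le\norm{TQ-Q}.
\end{equation}
The matrices $R_\mu=(I-\lambda P_\mu)^{-1}$ are continuous in $\mu$ and satisfy $\norm{R_\mu}\le1/(1-\lambda\beta)$. Since $1-\lambda\le1-\lambda\beta$, we have
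\begin{equation}\label{eq:newton}
(P_\mu-I)R_\mu=-I+(1-\lambda)P_\mu R_\mu,\qquad \norm{(1-\lambda)P_\mu R_\mu}\le\beta .
\end{equation}

The next standard estimate shows, on taking $Q=Q^*$, that $J^*=v(Q^*)$ is the value of the game.

\begin{lem}\label{lem:greedy}
Let $\mu$ be greedy for $Q$. From state $i$, each player's strategy in $\mu$ guarantees $J^*(i)$ against every opponent, up to an error of $2\theta(i)\norm{Q-Q^*}/(1-\beta)$.
\end{lem}

\begin{proof}
At any state $j$, every entry of $\sigma_j^TQ^*[j]$ is at most $J^*(j)+2\theta(j)\norm{Q-Q^*}$. Substitute $Q^*=g+\alpha PJ^*$ and sum this inequality along a play, with discounting. By Lemma \ref{lem:weights}, the expected discounted weight of the state at stage $k$ is at most $\beta^k\theta(i)$. This gives the bound for the minimizer, and the other bound is symmetric.
\end{proof}

\begin{lem}\label{lem:basic}
Suppose that Assumptions \ref{as:proper} and \ref{as:step} hold, and let $c_t=TQ_t-Q_t$. For some constant $C$,
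\begin{equation}\label{eq:moments}
\E[Y_t\mid\F_t,z_t]=(R_{\mu_t}c_t)(z_t),\qquad \E[Y_t^2\mid\F_t,z_t]\le C(1+|Q_t|^2).
\end{equation}
With probability 1, the sequence $Q_t$ is bounded and $Q_{t+1}-Q_t\to0$.
\end{lem}

\begin{proof}
The $k$th term of $Y_t$ has conditional mean $(\lambda^kP_{\mu_t}^kc_t)(z_t)$. Also, $|Y_t|\le C(1+|Q_t|)\sum_{k<\ell}\alpha^k$. The last sum is bounded if $\alpha<1$. If $\alpha=1$, Lemma \ref{lem:weights} gives $\Prob(\ell>k)\le C\beta^k$ under every policy. This proves (\ref{eq:moments}).

We use \cite[Proposition 4.7]{bt}. It states that an iteration
\[
Q_{t+1}(z)=(1-a_t(z))Q_t(z)+a_t(z)\big(H_t(z)+w_t(z)\big)
\]
is almost surely bounded under the following conditions: $a_t\ge0$ and $H_t$ are adapted; almost surely $\sum_ta_t(z)=\infty$ and $\sum_ta_t(z)^2<\infty$; $\norm{H_t}\le\beta\norm{Q_t}+C$; and $w_t(z)$ has conditional mean zero and conditional variance at most $C(1+|Q_t|^2)$. Add $z_t$ to $\F_t$, and take $a_t(z)=\gamma_t(z)\mathbf 1\{z_t=z\}$ and
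\[
H_t=Q_t+R_{\mu_t}c_t=R_{\mu_t}g+(1-\lambda)P_{\mu_t}R_{\mu_t}Q_t .
\]
The conditions follow from Assumption \ref{as:step}, (\ref{eq:newton}) and (\ref{eq:moments}). Boundedness then gives $\sum_t\E[|Q_{t+1}-Q_t|^2\mid\F_t]<\infty$, and hence $\sum_t|Q_{t+1}-Q_t|^2<\infty$, almost surely.
\end{proof}

Finally, we need to know how well a greedy policy linearizes $v$. For $x\in\Real^Z$ and $r>0$, let
\[
\omega(x,r)=\frac1r\max\Big\{|v(y)-v(x)-M_\mu(y-x)|:\ |y-x|\le r,\ \mu\text{ greedy for }y\Big\}.
\]
This quantity does not tend to zero uniformly in $x$. However, the number of scales at which it is large is bounded uniformly in $x$. The proof is in Appendix \ref{app:scales}.

\begin{lem}\label{lem:scales}
There is a constant $C_0$ such that the following hold for every $x\in\Real^Z$.
\begin{enumerate}
\item $\omega(x,r)\to0$ as $r\to0$.
\item Let $\xi>0$. Among any more than $2C_0/\xi$ disjoint intervals $[a_j,2b_j)$ with $0<a_j\le b_j$, there is one for which $\omega(x,r)\le\xi$ for all $r\in[a_j,b_j]$.
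\end{enumerate}
\end{lem}

\section{Estimating the error due to policy switching}\label{sec:switch}

Over a fixed number of late iterations, the stepsize and the residual $c_t$ hardly change, although the policy may change at every step. We first study such stretches separately. Fix $B\ge1$. In this section, $C$ and the constants in $O(\cdot)$ depend only on the game, $\lambda$ and $B$.

\begin{defn}\label{def:walk}
Let $\eta,\gamma>0$ and $c\in\Real^Z$ with $|c|\le B$, and write $h_\mu=R_\mu c$. An \emph{$\eta$-walk} with parameters $\gamma$ and $c$ is an adapted process $(Q_k,\mu_k)_{k\ge0}$, with $Q_{k+1}=Q_k+\gamma X_k$, such that for all $k$:
\begin{enumerate}
\item[(W1)] $\mu_k$ is greedy for $Q_k$;
\item[(W2)] there is a (random) block outside which both $X_k$ and $\mu_{k+1}-\mu_k$ vanish;
\item[(W3)] $|\E[X_k\mid\F_k]-h_{\mu_k}|\le\eta$ and $\E[|X_k|^2\mid\F_k]\le B^2$.
\end{enumerate}
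\end{defn}

All estimates below are uniform in $\gamma$, $c$ and $Q_0$. We work on standard Borel spaces. Thus, conditionally on $\F_k$, the process from time $k$ on is again an $\eta$-walk.

The \emph{switching error} of a walk is
\begin{equation}\label{eq:D}
D_k=\frac{v(Q_k)-v(Q_0)}{\gamma}-\sum_{j<k}M_{\mu_j}X_j .
\end{equation}
It satisfies $|D_{k+1}-D_k|\le2|X_k|$ and
\begin{equation}\label{eq:TD}
TQ_{k+1}-TQ_k=\gamma P_{\mu_k}X_k+\gamma\alpha P(D_{k+1}-D_k).
\end{equation}
With a single minimizing player, concavity gives $D_k\le0$ componentwise. This is the inequality behind \cite{tsitsiklis,liu}. In a game $D_k$ has no sign, and we prove instead that it is small compared with $k$.

Call a time $k$ \emph{$(\eps,L)$-good} if
\begin{equation}\label{eq:good}
\min_{\tau}\ \E\big[\,|D_\tau-D_k|-\eps(\tau-k)\mid\F_k\big]\le0,
\end{equation}
where $\tau$ ranges over stopping times with $k<\tau\le k+L$. Backward induction provides a minimizer $\tau_k$, so being good is an event in $\F_k$. The following lemma joins good stretches together. It is proved in Appendix \ref{app:mart}.

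\begin{lem}\label{lem:chain}
Let $\eps\in(0,1]$ and $K\ge1$. Let $\kappa\le\infty$ be the first time of a walk that is not $(\eps,L)$-good. With probability at least $1-36B^2L^2/(\eps^2K)$, we have $|D_k|\le2\eps(K+k)$ for all finite $k\le\kappa$.
\end{lem}

A \emph{block subspace} is a subspace $\N=\N_1\oplus\dots\oplus\N_n$ of $\Real^Z$ in which $\N_i$ consists of vectors supported on $Z_i$. We write $\pi$ and $\pi_i$ for the orthogonal projections onto $\N$ and $\N_i$. If $\mu,\mu'\in\Pi$ and $\dist(\mu-\mu',\N)\le\eta$, then splitting $\mu-\mu'$ along $\N$ and $\N^\perp$ gives
\begin{equation}\label{eq:flat}
|(M_\mu-M_{\mu'})u|\le2|\pi u|+\eta|u|,\qquad u\in\Real^Z .
\end{equation}
We also use the resolvent identity
\begin{equation}\label{eq:resolvent}
h_\mu-h_{\mu'}=\lambda R_\mu(P_\mu-P_{\mu'})h_{\mu'}=\lambda R_{\mu'}(P_\mu-P_{\mu'})h_{\mu}.
\end{equation}

The next lemma says that switches at a single state cannot cancel the drift.

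\begin{lem}\label{lem:one}
For every $\zeta>0$ there is $\delta\in(0,1]$ with the following property. Let $|c|\le B$, $\mu_0\in\Pi$ and $0\le\eta\le\delta/2$, and let $\N$ be a block subspace with $|\pi h_{\mu_0}|\ge\zeta$. Then there are a state $i$ and a unit vector $\varphi\in\N_i$ such that $\ip{\varphi}{h_\mu}\ge\delta$ for all $\mu$ in
\[
\Pi_i=\big\{\mu\in\Pi:\ \mu[j]=\mu_0[j]\text{ for }j\ne i,\ \ \dist(\mu-\mu_0,\N)\le\eta\big\}.
\]
\end{lem}

\begin{proof}
Choose $i$ with $|\pi_ih_{\mu_0}|\ge\zeta/\sqrt n$. For $\mu\in\Pi_i$, the last form of (\ref{eq:resolvent}) gives
\[
h_\mu=h_{\mu_0}+a(\mu)\,\lambda\alpha R_{\mu_0}Pe_i,\qquad a(\mu)=\ip{\mu[i]-\mu_0[i]}{h_\mu[i]}.
\]
The set $\Pi_i$ is compact and convex, and $a$ is continuous. Hence $\{\pi_ih_\mu:\mu\in\Pi_i\}$ is a closed line segment. Moreover, $|a(\mu)|\le2|\pi_ih_\mu|+\eta|h_\mu|$, so that
\[
\zeta/\sqrt n\le|\pi_ih_{\mu_0}|\le C(|\pi_ih_\mu|+\eta).
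\]
With $\delta=\min\{1,\zeta/(2C\sqrt n)\}$, every point of the segment has norm at least $\delta$. Take $\varphi$ to be the direction of its point nearest to the origin.
\end{proof}

We say that a ball in $\Real^Z$ is \emph{$(m,\eta)$-flat} if there is a block subspace $\N$ of dimension at most $m$ such that $\dist(\mu-\mu',\N)\le\eta$ whenever each of $\mu$ and $\mu'$ is greedy for some point of the ball. Balls are closed and Euclidean. Every ball is $(|Z|,0)$-flat.

\begin{lem}\label{lem:main}
For every $m\in\{0,\dots,|Z|\}$ and $\eps\in(0,1]$ there is an integer $L$ with the following property. In every $(1/L)$-walk, time $0$ is $(\eps,L)$-good almost surely on the event that the ball of radius $\gamma L$ about $Q_0$ is $(m,1/L)$-flat.
\end{lem}

\begin{proof}
We use induction on $m$. Condition on $\F_0$, so that $x=Q_0$, $\mu_0$, and a subspace $\N$ witnessing flatness are fixed. Write $\eta=1/L$ and $u_k=(Q_k-x)/\gamma$. Call a policy \emph{nearby} if it is greedy for a point within $\gamma L$ of $x$. Then (\ref{eq:flat}) applies to any two nearby policies.

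Let $\zeta\in(0,1]$ be a small multiple of $\eps$, to be fixed in Case 1. Each case below requires $L$ to exceed a number that depends only on $m$, $\eps$, $B$, $\lambda$ and the game. We take $L$ large enough for both. If $m=0$, only Case 1 occurs, and it does not use the induction hypothesis.

\medskip\noindent\textbf{Case 1: $|\pi h_{\mu_0}|<\zeta$.}
Apply Lemma \ref{lem:scales} to the intervals $[\gamma K/\zeta,2\gamma K/\zeta)$ with $K=2^j\lceil\zeta^{-2}\rceil$ and $0\le j\le2C_0/\zeta^2$. For one of these $K$ we have $\omega(x,\gamma K/\zeta)\le\zeta^2$. We require $L\ge K/\zeta$ for all $K$ in this list. In particular, $\eta\le\zeta$.

Let $G$ be the event $\sum_{k<K}|X_k|\le K/\zeta$. This sum has second moment at most $B^2K^2$. Hence $\Prob(G^c)\le B^2\zeta^2$ and, by the Cauchy--Schwarz inequality, $\E[|D_K|\mathbf 1_{G^c}]\le2B^2\zeta K$.

On $G$, the policies $\mu_0,\dots,\mu_K$ are nearby. Let $w_k=X_k-\E[X_k\mid\F_k]$. By (\ref{eq:flat}), (\ref{eq:resolvent}) and (W3),
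\[
X_k=h_{\mu_0}+w_k+O(\zeta),\qquad (M_{\mu_K}-M_{\mu_k})h_{\mu_0}=O(\zeta),\qquad k<K.
\]
The bound on $\omega$ gives $D_K=\sum_{k<K}(M_{\mu_K}-M_{\mu_k})X_k+O(\zeta K)$. Therefore, on $G$,
\[
|D_K|\le C\zeta K+\Big|\sum_{k<K}w_k\Big|+\Big|\sum_{k<K}M_{\mu_k}w_k\Big| .
\]
Both sums are martingales, and each has expected norm at most $B\sqrt K\le B\zeta K$. Thus $\E|D_K|\le C\zeta K$. Fix $\zeta$ so that $C\zeta\le\eps$. Then $\tau=K$ verifies (\ref{eq:good}).

\medskip\noindent\textbf{Case 2: $|\pi h_{\mu_0}|\ge\zeta$.}
Take $\delta$ from Lemma \ref{lem:one}. We choose the remaining constants in the following order.
\begin{itemize}
\item Let $W=6B^2/\delta$ and $q=\delta^2/(32B^2)$.
\item Let $\eps'=\min\{\eps/4,\delta/(24C_1)\}$. Here $C_1\ge1$ is the constant in (\ref{eq:combine}) below, which depends only on the game, $\lambda$ and $B$.
\item Let $L'$ be given by the induction hypothesis for $m-1$ and $\eps'$. Let $\xi=\eps'/(15\sqrt n\,WL')$.
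\item For each integer $K\ge1$, choose an integer $H(K)\ge K$ such that
\begin{equation}\label{eq:H}
\tfrac12q^KH(K)\ge\max\{8WK/\eps,\ (8B/\eps)^2\}.
\end{equation}
\item Choose an integer $K_0\ge L'/\xi$ large enough for Step 2. Let $K_{j+1}=8H(K_j)$.
\item Require $\eta=1/L\le\min\{\delta/2,\xi\}$ and $L\ge4WH(K_j)$ for all $0\le j\le2C_0/\xi$.
\end{itemize}
By Lemma \ref{lem:scales}, one of these $K=K_j$ satisfies, with $H=H(K)$,
\begin{equation}\label{eq:range}
\omega(x,r)\le\xi\qquad\text{for }\gamma WK\le r\le4\gamma WH .
\end{equation}
Fix this $K$, and take $i$, $\varphi$ and $\Pi_i$ from Lemma \ref{lem:one}.

\smallskip\noindent\emph{Step 1: a run of updates at one state.}
If $\mu_k\in\Pi_i$, then $\E[\ip{\varphi}{X_k}\mid\F_k]\ge\delta/2$. By the Cauchy--Schwarz and Chebyshev inequalities,
\[
\Prob\big(\ip{\varphi}{X_k}>\delta/4,\ |X_k|\le W\ \big|\ \F_k\big)\ge\frac{\delta^2}{16B^2}-\frac{B^2}{W^2}\ge q .
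\]
On this event, $X_k$ is nonzero in block $i$. By (W2), the policy does not change at any other state. During $K$ consecutive steps of this kind from time $0$, the policies are also nearby, so they remain in $\Pi_i$. Hence there is an event $A\in\F_K$ with $\Prob(A)\ge q^K$ on which
\begin{equation}\label{eq:A}
\ip{\varphi}{u_K}\ge\frac{\delta K}{4},\qquad |u_K|\le WK,\qquad \max_{k\le K}|D_k|\le2WK,\qquad \nu:=\mu_K\in\Pi_i .
\end{equation}

\smallskip\noindent\emph{Step 2: a typical continuation.}
Condition on $\F_K$, and suppose that $A$ holds. For $k\ge K$, let
\[
s_k=\ip{\varphi}{R_\nu(I-\lambda P_{\mu_k})X_k}.
\]
Since $(I-\lambda P_\mu)h_\mu=c$ for every $\mu$, (W3) gives
\begin{equation}\label{eq:smean}
\E[s_k\mid\F_k]\ge\ip{\varphi}{h_\nu}-C\eta\ge\delta-C\eta ,
\end{equation}
whatever the policy $\mu_k$ is. Let $\kappa$ be the first time $k\ge K$ that is not $(\eps',L')$-good. Consider the three bounds
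\begin{align}
|u_k|&\le2Wk&&\text{for all }k\ge K,\label{eq:t1}\\
\Big|\sum_{j=K}^{k-1}\big(s_j-\E[s_j\mid\F_j]\big)\Big|&\le\eps'k&&\text{for all }k\ge K,\label{eq:t2}\\
|D_k-D_K|&\le2\eps'k&&\text{for all finite $k$ with }K\le k\le\kappa.\label{eq:t3}
\end{align}
For (\ref{eq:t1}), apply the maximal inequality of Lemma \ref{lem:max} to $|X_j|-\E[|X_j|\mid\F_j]$ with $b=B$, and use $W\ge2B$. The failure probability is at most $1/K$. By the same lemma, (\ref{eq:t2}) fails with probability at most $C/(\eps'^2K)$. By Lemma \ref{lem:chain}, applied from time $K$, (\ref{eq:t3}) fails with probability at most $36B^2L'^2/(\eps'^2K)$.

We take $K_0$ so large that these three numbers sum to at most $1/2$. In Steps 3 and 4, we assume (\ref{eq:A}) and (\ref{eq:t1})--(\ref{eq:t3}), and let $K\le k\le\min\{\kappa,H\}$.

\smallskip\noindent\emph{Step 3: the component of $u_k$ in $\N$ grows linearly.}
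Define
\[
\Phi_k=\Big\langle\varphi,\ R_\nu\Big(u_k-\lambda\,\frac{TQ_k-Tx}{\gamma}\Big)\Big\rangle .
\]
By (\ref{eq:range}) and (\ref{eq:t1}), $(TQ_k-Tx)/\gamma=P_{\mu_k}u_k+O(\xi Wk)$. Using $R_\nu(I-\lambda P_\mu)=I+\lambda R_\nu(P_\nu-P_\mu)$, we obtain
\[
\Phi_k=\ip{\varphi}{u_k}+\lambda\ip{\varphi}{R_\nu(P_\nu-P_{\mu_k})u_k}+O(\xi Wk).
\]
The middle term vanishes at $k=K$. For other $k$ it is controlled by (\ref{eq:flat}), because $\nu$ and $\mu_k$ are nearby. As $\varphi\in\N$, it follows that
\[
\Phi_K\ge\delta K/4-C\xi WK,\qquad \Phi_k\le C|\pi u_k|+C(\xi+\eta)Wk .
\]
On the other hand, (\ref{eq:TD}), (\ref{eq:smean}), (\ref{eq:t2}) and (\ref{eq:t3}) give
\[
\Phi_k-\Phi_K=\sum_{j=K}^{k-1}s_j-\lambda\alpha\ip{\varphi}{R_\nu P(D_k-D_K)}\ge\delta(k-K)-C(\eta+\eps')k .
\]
Combining the last three inequalities yields
\begin{equation}\label{eq:combine}
\delta k/4\le C_1\big(|\pi u_k|+(\xi W+\eta W+\eps')k\big).
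\end{equation}
We have $\eta W\le\xi W\le\eps'\le\delta/(24C_1)$. Hence $|\pi u_k|\ge\delta k/(8C_1)\ge\eps'k$.

\smallskip\noindent\emph{Step 4: the dimension drops.}
Let $\mu$ be greedy for a point $y$ with $|y-Q_k|\le\gamma L'$. Since $L'\le\xi K$, we have $|y-x|\le4\gamma Wk$, and $\mu$ is nearby. Apply (\ref{eq:range}) at $y$, and then replace $y$ by $Q_k$ using the Lipschitz bounds for $v$ and $M_\mu$. This gives
\[
\Big|M_\mu u_k-\frac{v(Q_k)-v(x)}{\gamma}\Big|\le4\xi Wk+2L'\le6\xi Wk .
\]
Any two such policies $\mu,\mu'$ therefore satisfy $|(M_\mu-M_{\mu'})u_k|\le12\xi Wk$.

By Step 3, there is a state $l$ with $|\pi_lu_k|\ge\eps'k/\sqrt n$. Let $\psi=\pi_lu_k/|\pi_lu_k|$. Since $\mu-\mu'$ is within $\eta$ of $\N$,
\[
|\ip{\mu-\mu'}{\pi_lu_k}|\le|\ip{\mu[l]-\mu'[l]}{u_k[l]}|+\eta|u_k|\le14\xi Wk .
\]
The space $\N'=\N\cap\psi^\perp$ is a block subspace of dimension at most $m-1$, and
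\[
\dist(\mu-\mu',\N')\le\eta+|\ip{\mu-\mu'}{\psi}|\le15\sqrt n\,\xi W/\eps'=1/L' .
\]
Thus the ball of radius $\gamma L'$ about $Q_k$ is $(m-1,1/L')$-flat. Also, $\eta\le1/L'$. The induction hypothesis, applied from time $k$, shows that $k$ is $(\eps',L')$-good, outside a null set. This holds for every $k$ with $K\le k\le\min\{\kappa,H\}$, and hence $\kappa>H$.

\smallskip\noindent\emph{Step 5: the stopping time.}
Let $\tau$ be the first $k\ge1$ with $|D_k|>2WK+\eps k/2$, or $H$ if that is smaller. On the event considered in Steps 3 and 4, (\ref{eq:A}) and (\ref{eq:t3}) imply $\tau=H$. Hence $\E\tau\ge q^KH/2$. In all cases,
\[
|D_\tau|\le2WK+\eps\tau/2+2|X_{\tau-1}|,\qquad \E|X_{\tau-1}|^2\le\E\sum_{k<\tau}|X_k|^2\le B^2\,\E\tau .
\]
By (\ref{eq:H}), we conclude that
\[
\E|D_\tau|\le2WK+\tfrac{\eps}{2}\E\tau+2B\sqrt{\E\tau}\le\eps\,\E\tau .
\]
Since $1\le\tau\le H\le L$, time $0$ is $(\eps,L)$-good.
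\end{proof}

\begin{prop}\label{prop:switch}
For every $\eps\in(0,1]$ and all sufficiently large $L$, every $(1/L)$-walk satisfies $\E|D_L|\le\eps L$.
\end{prop}

\begin{proof}
Let $L'$ be given by Lemma \ref{lem:main} for $m=|Z|$ and $\eps/5$. If $L\ge L'$, then almost surely every time is $(\eps/5,L')$-good. Lemma \ref{lem:chain} with $K=L$ shows that $|D_L|\le4\eps L/5$ outside an event of probability at most $900B^2L'^2/(\eps^2L)$. Since $\E|D_L|^2\le4B^2L^2$, this event contributes at most $\eps L/5$ to $\E|D_L|$ when $L$ is large.
\end{proof}

\section{Convergence analysis for discounted games and games with proper policies}\label{sec:main}

Proposition \ref{prop:switch} implies that the residual decreases on average over a long stretch, up to a small error.

\begin{lem}\label{lem:descent}
For every $B\ge1$ and $\eps>0$ there is an integer $L$ with the following property. Every $(1/L)$-walk with deterministic $Q_0$, $c=TQ_0-Q_0$ and $\gamma L\le1$ satisfies
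\[
\E\norm{TQ_L-Q_L}\le\big(1-(1-\beta)\gamma L\big)\norm{c}+\eps\gamma L .
\]
\end{lem}

\begin{proof}
Let $w_k=X_k-\E[X_k\mid\F_k]$. By (\ref{eq:TD}), (W3) and (\ref{eq:newton}),
\begin{align*}
TQ_L-Q_L&=c+\gamma\sum_{k<L}(P_{\mu_k}-I)X_k+\gamma\alpha PD_L\\
&=(1-\gamma L)c+\gamma\sum_{k<L}(1-\lambda)P_{\mu_k}R_{\mu_k}c+\gamma\sum_{k<L}(P_{\mu_k}-I)w_k+\gamma\alpha PD_L+O(\gamma).
\end{align*}
The first two terms together have weighted norm at most $(1-\gamma L+\beta\gamma L)\norm{c}$. The expected norm of the rest is at most $C\gamma(\sqrt L+\E|D_L|)$. By Proposition \ref{prop:switch}, this is at most $\eps\gamma L$ for large $L$.
\end{proof}

We can now prove convergence of the algorithm.

\begin{thm}\label{thm:main}
Consider a finite zero-sum stochastic game that satisfies Assumption \ref{as:proper}. Let $Q_t$ and $\mu_t$ be generated by steps 1--3 of Section \ref{sec:pre}, with any $\lambda\in[0,1]$, any positive start distribution $p$, and stepsizes satisfying Assumption \ref{as:step}. Then $Q_t\to Q^*$ with probability 1. Moreover, the payoff that each player's strategy in $\mu_t$ guarantees against every opponent converges to $J^*$ with probability 1.
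\end{thm}

\begin{proof}
Fix $B_0\ge1$ and $\eps>0$. Constants $C$ may now also depend on $p$ and $B_0$. Choose $B$ as specified below, depending only on $B_0$, $p$, $\lambda$ and the game. Take $L$ from Lemma \ref{lem:descent} and $\Delta_t$ from (\ref{eq:reg}). For a small constant $\bar\gamma\le1/L$, let
\[
\Omega_t=\{|Q_t|\le B_0,\ \hat\gamma_t\le\bar\gamma,\ \Delta_t\le\bar\gamma\}\in\F_t .
\]

Condition on $\F_t$, suppose that $\Omega_t$ holds, and put $\gamma=\hat\gamma_t$. We construct a walk $(\tilde Q_k,\tilde\mu_k)$ with parameters $\gamma$ and $c_t$. It follows $(Q_{t+k},\mu_{t+k})$ up to and including the first $k$ at which $k=L$ or $|Q_{t+k}-Q_t|>\sqrt\gamma$. From then on it takes artificial steps. In such a step, we draw $z$ from $p$, set $X_k=(R_{\tilde\mu_k}c_t)(z)e_z/p(z)$, and recompute the policy at the state of $z$.

Properties (W1) and (W2) hold by construction. Steps of the algorithm are used only from points of norm at most $B_0+1$, and $\Delta_t\le1$. By (\ref{eq:reg}) and (\ref{eq:moments}), we can thus choose $B$ so that $|c_t|\le B$ and all steps satisfy the second moment bound in (W3). For a step of the algorithm,
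\[
\E[X_k(z)\mid\F_{t+k}]=\frac{p(z)\gamma_{t+k}(z)}{\gamma}\,(R_{\mu_{t+k}}c_{t+k})(z).
\]
This differs from $(R_{\mu_{t+k}}c_t)(z)$ by at most $C(\Delta_t+\sqrt\gamma)$. So the process is a $(1/L)$-walk if $\bar\gamma$ is small enough.

By (\ref{eq:moments}), $\gamma L\le1$ and the discrete Gronwall inequality, $Q_{t+L}-Q_t$ has conditional $L^2$ norm at most $C\gamma L$. The same bound holds for $\max_{k\le L}|\tilde Q_k-Q_t|$ by (W3). Chebyshev's inequality then shows that $\tilde Q_L\ne Q_{t+L}$ with probability at most $C\gamma L^2$. Hence
\[
\E\big[|\tilde Q_L-Q_{t+L}|\mid\F_t\big]\le C\gamma^{3/2}L^2 .
\]
After decreasing $\bar\gamma$ if necessary, Lemma \ref{lem:descent} gives, on $\Omega_t$,
\begin{equation}\label{eq:drift}
\E\big[\norm{c_{t+L}}\mid\F_t\big]\le\big(1-(1-\beta)L\hat\gamma_t\big)\norm{c_t}+2\eps L\hat\gamma_t .
\end{equation}
The conditional variance of $\norm{c_{t+L}}$ on $\Omega_t$ is at most $CL^2\hat\gamma_t^2$.

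Let $V_j=\norm{c_{jL}}$ and $a_j=L\hat\gamma_{jL}$. Assumption \ref{as:step} gives $\sum_ja_j=\infty$ and $\sum_ja_j^2<\infty$. The martingale differences
\[
m_j=\mathbf 1_{\Omega_{jL}}\big(V_{j+1}-\E[V_{j+1}\mid\F_{jL}]\big)
\]
have summable variances, so $\sum_jm_j$ converges almost surely. Put $\tilde V_j=V_j+\sum_{l\ge j}m_l$. Almost surely on $\{\sup_t|Q_t|\le B_0\}$, the event $\Omega_{jL}$ holds for all large $j$, and (\ref{eq:drift}) becomes
\[
\tilde V_{j+1}\le\big(1-(1-\beta)a_j\big)\tilde V_j+a_j\big(2\eps+o(1)\big).
\]
It follows that $\limsup_jV_j\le2\eps/(1-\beta)$. Since $Q_{t+1}-Q_t\to0$, the same bound holds for $\limsup_t\norm{c_t}$.

Now let $\eps\to0$ and $B_0\to\infty$ along sequences. By Lemma \ref{lem:basic}, $c_t\to0$ almost surely. The two conclusions follow from (\ref{eq:resbound}) and Lemma \ref{lem:greedy}.
\end{proof}

In a turn-based game, an action that is not greedy for $Q^*$ is not greedy for any sufficiently close $Q$. Under the assumptions of Theorem \ref{thm:main}, both players therefore use optimal strategies from some almost surely finite time on.

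\section{The case with sample averages of Monte Carlo returns}\label{sec:rate}

For MCES itself, the error decays with the usual Monte Carlo exponent. Optimal strategies need not be unique, and the exponent does not depend on the discount factor.

\begin{thm}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, let $\lambda=1$ and let Assumption \ref{as:step}(a) hold. Then, with probability 1,
\[
\limsup_{t\to\infty}\frac{\sqrt t}{\log t}\,|Q_t-Q^*|<\infty .
\]
\end{thm}

\begin{proof}
Let $d_t=|Q_t-Q^*|$, and let $Q^\mu=(I-P_\mu)^{-1}g$ be the action value of $\mu$. Since $v(Q_t)=M_{\mu_t}Q_t$,
\[
Q^{\mu_t}-Q^*=\alpha(I-P_{\mu_t})^{-1}P\big[v(Q_t)-v(Q^*)-M_{\mu_t}(Q_t-Q^*)\big].
\]
By Theorem \ref{thm:main} and Lemma \ref{lem:scales}(1), $|Q^{\mu_t}-Q^*|\le\eps_td_t$ for a sequence $\eps_t\to0$ almost surely.

Write the return of episode $s$ as $Q^{\mu_s}(z_s)+w_s$. Given $\F_s$ and $z_s$, the noise $w_s$ has mean zero and uniformly bounded variance. From (\ref{eq:alg}),
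\begin{align*}
(N_t(z)+n_0-1)\big(Q_t(z)-Q^*(z)\big)={}&(n_0-1)\big(Q_0(z)-Q^*(z)\big)\\
&+\sum_{s<t}\mathbf 1\{z_s=z\}\big(Q^{\mu_s}(z)-Q^*(z)+w_s\big).
\end{align*}
The martingale $\sum_{s\ge2}\mathbf 1\{z_s=z\}w_s/(\sqrt s\log s)$ is bounded in $L^2$. By Kronecker's lemma, the noise contributes $o(\sqrt t\log t)$ to the sum above.

Let $b_t=t^{-1/2}\log t$. Since $N_t(z)/t\to p(z)>0$ and $\eps_s\to0$, there are almost surely finite $t_0\ge2$ and $C'$ such that
\[
d_t\le C'b_t+\frac1{4t}\sum_{s=t_0}^{t-1}d_s,\qquad t\ge t_0 .
\]
As $\sum_{s=t_0}^{t-1}b_s\le2tb_t$, induction gives $d_t\le2C'b_t$ for all $t\ge t_0$.
\end{proof}

\section{An illustrative example}\label{sec:ex}

For one player, the algorithm with random starts is analyzed in \cite{tsitsiklis,liu} as a noisy version of the synchronous algorithm, which simulates one episode from every entry at each iteration. The following example shows why this reduction cannot work for games.

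\begin{exmp}
Consider a deterministic turn-based game with states $1,2,3,2',3'$ and discount factor $\alpha=(27/28)^{1/3}$. The states $2'$ and $3'$ have one action each, of zero cost, leading from $2'$ to $3'$ and from $3'$ to $1$. At each other state, the player in control can \emph{pass}, at zero cost, or \emph{go}:
\[
\begin{array}{c|c|c|c|c}
\text{state}&\text{player}&\text{pass leads to}&\text{go leads to}&\text{cost of go}\\ \hline
1&\text{minimizer}&2'&2&1\\
2&\text{maximizer}&3'&3&-3/\alpha\\
3&\text{minimizer}&1&\text{termination}&9/\alpha^2
\end{array}
\]
For $i=1,2,3$, define the linear function
\[
f_i(Q)=\frac{Q(i,\text{go})-Q(i,\text{pass})}{g(i,\text{go})}.
\]
The unique greedy action at $i$ is to pass if $f_i(Q)>0$, and to go if $f_i(Q)<0$. The policy that always passes has action value $g$, and $f(g)=(1,1,1)$. It is therefore optimal, and $Q^*=g$.

Let $\nu_i$ be the policy that goes at state $i$ only. Under $\nu_1$, the cost from state $1$ is $1/(1-\alpha^3)=28$. Under $\nu_2$ and $\nu_3$, it is $0$. Direct computation gives
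\[
f(Q^{\nu_1})=(1,1,-2),\qquad f(Q^{\nu_2})=(-2,1,1),\qquad f(Q^{\nu_3})=(1,-2,1).
\]
Simulated returns of pure policies are exact in this game. The synchronous algorithm with $n_0=2$ is thus $Q_{t+1}=Q_t+(Q^{\mu_t}-Q_t)/(t+2)$, so that
\[
(t+1)f(Q_t)=f(Q_0)+\sum_{s<t}f(Q^{\mu_s}).
\]
If $f(Q_0)=(-\frac12,\frac12,\frac32)$, this vector runs through the cycle
\[
\big(-\tfrac12,\tfrac12,\tfrac32\big)\xrightarrow{\ \nu_1\ }\big(\tfrac12,\tfrac32,-\tfrac12\big)\xrightarrow{\ \nu_3\ }\big(\tfrac32,-\tfrac12,\tfrac12\big)\xrightarrow{\ \nu_2\ }\big(-\tfrac12,\tfrac12,\tfrac32\big).
\]
The same policies occur if each $f_i(Q_0)$ is changed by less than $1/2$. For this open set of initial conditions, the policy is never optimal and
\[
Q_t\to\bar Q=\tfrac13\big(Q^{\nu_1}+Q^{\nu_2}+Q^{\nu_3}\big),\qquad \bar Q(1,\text{pass})=9\ne0=Q^*(1,\text{pass}).
\]
\end{exmp}

Since $f(\bar Q)=0$, all three policies are greedy for $\bar Q$. Hence $\bar Q$ is an equilibrium of the differential inclusion
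\[
\dot Q\in\operatorname{conv}\{Q^\mu-Q:\ \mu\text{ greedy for }Q\}.
\]
The algorithm with random starts has the same limiting inclusion. By Theorem \ref{thm:main}, it converges to $Q^*$ with probability 1 from every initial condition. The property that the synchronous algorithm lacks is (W2), which was used only in Step 1 of Lemma \ref{lem:main}.

\section{Conclusions}\label{sec:con}

We proved that initial-visit MCES on action values, with independent and identically distributed starts and sample averages, converges in self-play for every finite zero-sum stochastic game that is discounted or has only proper policies. Updating one randomly chosen state at a time takes over the role that monotonicity plays for a single player.

Three questions remain. First, our results are asymptotic. The constants in Lemma \ref{lem:main} grow very quickly, and they give no useful bound on the time before the rate in Theorem \ref{thm:rate} applies. Second, the proof does not cover tables of state values. There, one entry can affect the greedy strategies at several states, so Lemma \ref{lem:one} no longer applies. Third, undiscounted games with improper policies are not covered, because their episodes need not terminate.

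\appendix

\section{Martingale Estimates}\label{app:mart}

We use the following form of the H\'ajek--R\'enyi inequality.

\begin{lem}\label{lem:max}
Let $w_0,w_1,\dots$ be real martingale differences with conditional second moments at most $s^2$. Let $S_j=\sum_{l<j}w_l$. For $b>0$ and $K\ge1$,
\[
\Prob\big(|S_j|>b(K+j)\text{ for some }j\ge0\big)\le\frac{s^2}{b^2K}.
\]
\end{lem}

\begin{proof}
Since $(K+j+1)^{-2}+(K+j+1)^{-1}\le(K+j)^{-1}$, the process $S_j^2/(K+j)^2+s^2/(K+j)$ is a nonnegative supermartingale. It starts at $s^2/K$, so it exceeds $b^2$ with probability at most $s^2/(b^2K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $k_0=0$ and $k_{j+1}=\tau_{k_j}$, where $\tau_k$ is the minimizer in (\ref{eq:good}). Put
\[
U_j=\mathbf 1\{k_j\text{ is good}\}\big(|D_{k_{j+1}}-D_{k_j}|-\eps(k_{j+1}-k_j)\big),\qquad
U_j'=2\sum_{l<L}|X_{k_j+l}| .
\]
Given $\F_{k_j}$, the variable $U_j$ has nonpositive mean, and $U_j'$ has second moment at most $4B^2L^2$. Since $|U_j|\le\max\{U_j',L\}$, the second moment of $U_j$ is at most $5B^2L^2$.

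Apply Lemma \ref{lem:max} to the centered variables $U_j$, and Chebyshev's inequality to each $U_j'$. Outside an event of probability at most $(20+16)B^2L^2/(\eps^2K)$, we obtain
\[
\sum_{l<j}U_l\le\frac\eps2(K+j),\qquad U_j'\le\frac\eps2(K+j+1),\qquad\text{for all }j\ge0 .
\]
For a finite $k$ with $1\le k\le\kappa$, choose $j$ such that $k_j<k\le k_{j+1}$. Then $k_0,\dots,k_j$ are good and $j+1\le k$. Hence
\[
|D_k|\le\eps k_j+\sum_{l<j}U_l+U_j'\le2\eps(K+k).\qedhere
\]
\end{proof}

\section{Linearization of the Value of a Matrix Game}\label{app:scales}

We use three standard facts from semialgebraic geometry \cite[Chapters 2, 3, 6 and 7]{dries}.
\begin{enumerate}
\item A set defined from polynomial inequalities by a first-order formula is semialgebraic.
\item A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
\item If $F(x,r)$ is a semialgebraic map defined for $r>0$, there is an integer $l$ with the following property. For each $x$, the half-line $(0,\infty)$ is the disjoint union of finitely many points and at most $l$ open intervals, on each of which every coordinate of $F(x,\cdot)$ is $C^1$ and monotone.
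\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
The saddle point condition is closed and semialgebraic, and $v$ is continuous and semialgebraic. The maximum defining $\omega(x,r)$ is therefore attained. We can select a maximizer $y$, with saddle points $(\sigma_i,\rho_i)$ and policy $\mu$, as a semialgebraic function of $(x,r)$. Let
\[
U=\frac{y-x}{r},\qquad V=\frac{v(y)-v(x)}{r}.
\]
All coordinates of $U$ and $V$ lie in $[-1,1]$, and $\omega(x,r)=|V-M_\mu U|$. Apply the third fact to $(U,V,\sigma,\rho)$. Fix $x$ and one of the resulting intervals, and let primes denote derivatives in $r$.

We have $v(y)(i)=\sigma_i^Ty[i]\rho_i$. The function $s\mapsto\sigma_i(s)^Ty(r)[i]\rho_i(r)$ has a minimum at $s=r$, so $(\sigma_i')^Ty[i]\rho_i=0$. Similarly, $\sigma_i^Ty[i]\rho_i'=0$. Hence $(v(y))'=M_\mu y'$, that is,
\[
V+rV'=M_\mu(U+rU').
\]
It follows that $\omega(x,r)/r\le|U'|+|V'|$. Each coordinate of $U$ and $V$ has variation at most $2$ on the interval. Summing over the intervals gives
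\begin{equation}\label{eq:dini}
\int_0^\infty\omega(x,r)\,\frac{dr}{r}\le C_0:=2l(|Z|+n),\qquad x\in\Real^Z .
\end{equation}
Finally, $r\,\omega(x,r)$ is nondecreasing in $r$. Therefore
\[
\int_r^{2r}\omega(x,s)\,\frac{ds}{s}\ge r\,\omega(x,r)\int_r^{2r}\frac{ds}{s^2}=\frac{\omega(x,r)}{2}.
\]
By (\ref{eq:dini}), the left side tends to zero as $r\to0$, which proves item (1). Each interval $[a_j,2b_j)$ that fails the conclusion of item (2) contributes more than $\xi/2$ to the integral in (\ref{eq:dini}). There are at most $2C_0/\xi$ such intervals, which proves item (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{badger} K. Badger, J. Huang, and M. Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv:2508.06661, 2025.

\bibitem{benaim} M. Bena\"im, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization}, 44:328--348, 2005.

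\bibitem{bertsekas21} D. P. Bertsekas. Distributed asynchronous policy iteration for sequential zero-sum games and minimax control. Preprint, 2021.

\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{bolte} J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. \emph{Mathematical Programming}, 117:5--19, 2009.

\bibitem{cheeger} J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Inventiones Mathematicae}, 191:321--339, 2013.

\bibitem{chen18} Y. Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv:1808.08763, 2018.

\bibitem{chen26} Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

\bibitem{condon} A. Condon. On algorithms for simple stochastic games. In \emph{Advances in Computational Complexity Theory}, DIMACS Series, vol.~13. American Mathematical Society, 1993.

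\bibitem{delattre} S. Delattre and N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.

\bibitem{devraj} A. M. Devraj and S. Meyn. Zap Q-learning. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{filar} J. A. Filar and B. Tolwinski. On the algorithm of Pollatschek and Avi-Itzhak. In \emph{Stochastic Games and Related Topics}. Kluwer, 1991.

\bibitem{hoffman} A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. \emph{Management Science}, 12:359--370, 1966.

\bibitem{littman} M. L. Littman and C. Szepesv\'ari. A generalized reinforcement-learning model: convergence and applications. In \emph{International Conference on Machine Learning}, 1996.

\bibitem{liu} J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. \emph{Automatica}, 129:109693, 2021. arXiv:2007.10916.

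\bibitem{lubars} J. Lubars, A. Winnicki, M. Livesay, and R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv:2102.00030, 2021.

\bibitem{ov1} O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.

\bibitem{ov2} O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

\bibitem{pai} M. A. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. \emph{Management Science}, 15:399--415, 1969.

\bibitem{shapley} L. S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem{sutton} R. S. Sutton and A. G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

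\bibitem{tesauro} G. Tesauro. Temporal difference learning and TD-Gammon. \emph{Communications of the ACM}, 38(3):58--68, 1995.

\bibitem{tsitsiklis} J. N. Tsitsiklis. On the convergence of optimistic policy iteration. \emph{Journal of Machine Learning Research}, 3:59--72, 2002.

\bibitem{vanderwal} J. van der Wal. Discounted Markov games: generalized policy iteration method. \emph{Journal of Optimization Theory and Applications}, 25:125--138, 1978.

\bibitem{wang} C. Wang, S. Yuan, K. Shao, and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{winnicki} A. Winnicki and R. Srikant. A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv:2303.09716, 2023.

\end{thebibliography}

\end{document}
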